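# Sharp Bounds on the Leading Casimir Amplitudes of the Critical Ising Cylinder with Arbitrary Surface Spins

Claude

*Autonomous unpublished manuscript*

## Abstract

**We consider the critical Ising model on a cylinder of even circumference $M$, in the Hamiltonian limit, and ask which Casimir forces can be produced by a free choice of quenched surface spins $\pm1$. At large distance a surface acts through a magnetic amplitude $m$, an energy amplitude $a$ and a dipole amplitude $d$. We prove that every configuration obeys $4m^2-3\le a\le a_{\max}(m)$, with an explicit function $a_{\max}$, and $|d|\le 1-m^2$. For $M\to\infty$ all three bounds are sharp and the pairs $(m,a)$ fill the allowed region. This has consequences for the force, measured relative to the infinite cylinder, in the limit of large circumference and aspect ratio. No surface attracts an open one more than three times as strongly as a second open surface does, and any two surfaces with $m=0$ attract each other. The inequalities also hold for the known continuum profiles in simply connected domains with finitely many sign changes on the boundary. There the last one is a Schwarz–Pick lemma for the magnetisation.**

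## 1 Introduction

The two-dimensional Ising model is the standard testing ground for the critical Casimir effect predicted by Fisher and de Gennes [1]. The force between two surfaces depends on their boundary conditions, and patterning a surface can change its strength and its sign.

Cervellera et al. [2] reduced the cylinder with quenched surface spins $\epsilon_n=\pm1$ to a determinant $\det(Q+\kappa)$, where $Q$ is skew-circulant and $\kappa=\operatorname{diag}(\epsilon_{n-1}\epsilon_n)$. Gluth, Guhr and Hucht [3] replaced $\kappa$ by a Gaussian skew-circulant matrix, which turns the free energy into a sum over independent modes. In their model the lowest mode can come arbitrarily close to being singular. A logarithmic derivative of the determinant, such as a force, is then unbounded.

We ask whether true surface spins can do the same. What is the set of Casimir amplitudes that the $2^M$ configurations produce, and which surface attracts most strongly?

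We answer this for the leading amplitudes at large distance, in the Hamiltonian limit used in Ref. [3]. They are defined in Sec. 2.3, and a homogeneous surface has $(m,a,d)\to(\pm1,1,0)$ for $M\to\infty$. Let

$$
\Phi(x)=\frac{\Gamma(x)^2}{\Gamma(x-\frac12)\Gamma(x+\frac12)},\qquad a_{\max}(m)=1-\frac1{\Phi^{-1}(m^2)},\tag{1}
$$

where $\Phi$ increases from $0$ to $1$ on $[\frac12,\infty]$. For all even $M\ge4$ and all configurations we prove

$$
4m^2-3\le a\le a_{\max}(m),\qquad |d|\le1-m^2 .\tag{2}
$$

For $M\to\infty$ there is no further restriction on $(m,a)$.

Earlier exact work evaluates given patterns. Continuum profiles for alternating boundary conditions are known as ratios of Pfaffians [4–6], and forces have been calculated for stripes [7] and for Janus and quadrupole particles [8]. Both curves in Eq. (2) occur in this literature as examples. The lower one belongs to a surface with two domains [4], the upper one to a uniform boundary field [9]. To our knowledge it has not been asked whether they are extremal, and no sharp two-sided bound over all patterns was known.

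Our tool comes from Random Matrix Theory. Up to phases, $\kappa Q$ is a Lax matrix of the Ruijsenaars–Schneider model, whose eigenphases are known to keep a minimal distance like hard rods [10, 11]. A related link between the minors of $Q$ and Macdonald–Ruijsenaars operators is noted in Ref. [12]. The new step is that $m^2$ and $a$ are exactly two values of the characteristic polynomial of this matrix. The optimisation over spins thereby becomes a solvable problem for hard rods.

Section 2 collects the background. We express the amplitudes through hard rods in Sec. 3, and prove Eq. (2) and its sharpness in Sec. 4. Section 5 treats the force and Sec. 6 the continuum profiles. We conclude in Sec. 7. Two longer calculations are placed in the appendices.

## 2 Salient Features of the Ising Cylinder and of Free Fermions

We define the force in Sec. 2.1. Sections 2.2 and 2.3 recall the standard fermionic solution [13, 14] and introduce the amplitudes.

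### 2.1 Cylinder with Quenched Surfaces

Throughout, $M\ge4$ is even. In the Hamiltonian limit, the critical cylinder with reduced aspect ratio $\rho$ and surface spins $\epsilon,\epsilon'$ has the partition function

$$
Z(\epsilon,\epsilon')=\langle\epsilon|e^{-\rho MH/2}|\epsilon'\rangle,\qquad H=-\sum_{n=1}^M\left(\sigma^z_{n-1}\sigma^z_n+\sigma^x_n\right).\tag{3}
$$

An open surface is described by $|o\rangle\propto\sum_\epsilon|\epsilon\rangle$. Let $\psi_\nu$ be orthonormal eigenvectors of $H$ with energies $E_\nu$, where $\psi_0>0$ is the ground state. Dividing $Z$ by its leading term for $\rho\to\infty$ gives

$$
\mathcal Z(\epsilon,\epsilon')=\sum_\nu\phi_\nu(\epsilon)\overline{\phi_\nu(\epsilon')}\,q^{\Delta_\nu},\qquad \phi_\nu(\epsilon)=\frac{\langle\epsilon|\psi_\nu\rangle}{\langle\epsilon|\psi_0\rangle},\tag{4}
$$

with $q=e^{-2\pi\rho}$ and $\Delta_\nu=M(E_\nu-E_0)/4\pi$.

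We call $\mathcal F=\partial_\rho\ln\mathcal Z$ the Casimir force, and negative values are attractive. This definition subtracts the tension of the infinite cylinder, which depends neither on $\rho$ nor on the surfaces.

### 2.2 Gaussian States

Fix an eigenvalue $s=\pm1$ of the parity $\prod_n\sigma^x_n$. Put $\xi_n=\sigma^x_1\cdots\sigma^x_{n-1}\sigma^z_n$, as well as $\beta_1=s\,\xi_M\sigma^x_M$ and $\beta_n=-\xi_{n-1}\sigma^x_{n-1}$ for $n\ge2$. These $2M$ real matrices anticommute. The $\xi_n$ are symmetric with square $1$, and the $\beta_n$ are antisymmetric with square $-1$. On states of parity $s$,

$$
\sigma^z_{n-1}\sigma^z_n=\xi_n\beta_n,\qquad \sigma^x_n=-\xi_n(T\beta)_n,\qquad H=-\xi^T(1-T)\beta,\tag{5}
$$

where $(Tf)_n=f_{n+1}$ with $f_{M+1}=-sf_1$.

For $O\in SO(M)$ the components of $c=(O^T\xi-\beta)/2$ are canonical annihilation operators. Their real normalised vacuum $|O\rangle$ is unique up to sign. By Eq. (5),

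$$
|\kappa\rangle=\big(|\epsilon\rangle+s|{-\epsilon}\rangle\big)/\sqrt2 .
$$

Since $SO(M)$ is connected, all these vacua have parity $s$.

Let $K\in SO(M)$ and $W=K^TO$. Wick's theorem, applied to $|K\rangle\langle K|=\prod_n\frac12\big(1+(K^T\xi)_n\beta_n\big)$, gives

$$
\langle K|O\rangle^2=2^{-M}\det(1+W).\tag{6}
$$

If this does not vanish, $A=(1-W)(1+W)^{-1}$ is real and antisymmetric. The relation $\langle K|(K^T\xi+\beta)=0$ then reads $\langle K|c^\dagger=\langle K|Ac$. Writing $c^\dagger(w)=\sum_nw_nc_n^\dagger$ and using this relation repeatedly, we obtain

$$
\langle K|c^\dagger(w_1)\cdots c^\dagger(w_{2r})|O\rangle=\langle K|O\rangle\operatorname{Pf}\left[w_i^TAw_j\right].\tag{7}
$$

### 2.3 Spectrum and Casimir Amplitudes

Let $\eta=\pi/2M$, $\zeta=e^{2i\eta}$ and $e_k(n)=\zeta^{2kn}/\sqrt M$, so that $e_{k+M}=e_k$. The index $k$ is half-integer for $s=1$ and integer for $s=-1$. We have $1-T=O\Lambda$ with

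$$
\Lambda e_k=2\sin(\pi k/M)\,e_k,\qquad Oe_k=-i\zeta^ke_k\qquad(0<k<M).\tag{8}
$$

For $s=1$, a geometric sum shows that $O$ is the matrix of Ref. [3],

$$
Q_{nl}=\frac1{M\sin\big(\frac\pi M(n-l+\frac12)\big)} .
$$

For $s=-1$ we have $\Lambda e_0=0$. We set $Oe_0=e_0$ and call this matrix $Q'$. Both $Q$ and $Q'$ lie in $SO(M)$.

In either case $H=2c^\dagger\Lambda c-\operatorname{tr}\Lambda$. The eigenstates arise from $\psi_0=|Q\rangle$ and $\psi_\sigma=|Q'\rangle$ by occupying an even number of modes, and mode $k$ adds $\delta_k=\frac M\pi|\sin\frac{\pi k}M|$ to $\Delta$. In particular, Eq. (6) reproduces the factor $\sqrt{\det(Q+\kappa)}$ of Refs. [2, 3].

With $v=e_{1/2}$, the lowest excited states and their levels for $M\to\infty$ are

$$
\begin{aligned}
&\psi_\sigma, &&\Delta_\sigma=\tfrac M{2\pi}\tan\tfrac\pi{4M}\to\tfrac18,\\
&\psi_\varepsilon=-i\,c^\dagger(\bar v)c^\dagger(v)\psi_0, &&\Delta_\varepsilon=2\delta_{1/2}\to1,\\
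&\psi_\pm=c^\dagger(e_0)c^\dagger(e_{\pm1})\psi_\sigma, &&\Delta_d=\Delta_\sigma+\delta_1\to\tfrac98 .
\end{aligned}
$$

The next level $\Delta_*$ lies between $4/\pi$ and $2$ and tends to $2$. We define the amplitudes of a surface by

$$
\phi_\sigma=2^{1/4}m,\qquad \phi_\varepsilon=a,\qquad \phi_-=\overline{\phi_+}=2^{7/4}d .
$$

Hence,

$$
\mathcal Z=1+\sqrt2\,mm'q^{\Delta_\sigma}+aa'q^{\Delta_\varepsilon}+16\sqrt2\operatorname{Re}(d\bar d')\,q^{\Delta_d}+O(q^{\Delta_*}).\tag{9}
$$

The dipole term gives the leading lateral force.

We call a surface *neutral* if $m=0$. This is the case whenever a rotation or reflection maps $\epsilon$ to $-\epsilon$. Indeed, $\psi_\sigma$ is non-degenerate and by Eq. (6) does not vanish on homogeneous configurations, so it is invariant under these symmetries. Examples are the staggered surface and the Janus surface, which consists of two equal domains.

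## 3 Hard Rods and Amplitudes

We study the spectrum of $U=\kappa Q$ in Sec. 3.1 and relate it to the amplitudes in Secs. 3.2 and 3.3.

### 3.1 Hard-Rod Spectrum

The matrix $D^t=\operatorname{diag}(\zeta^{2tn})$ commutes with $\kappa$ and maps $e_k$ to $e_{k+t}$. Comparing eigenvalues with Eq. (8), and writing $U'=\kappa Q'$, we find

$$
\zeta DUD^{-1}=U(1-2vv^\dagger),\qquad \zeta^{-t}D^{-t}UD^t=U'B_t\quad\left(t=\tfrac12,\tfrac32\right).\tag{10}
$$

Here $B_{1/2}$ multiplies $e_0$ by $-i$ and fixes the other integer modes. The matrix $B_{3/2}$ in addition multiplies $e_{-1}$ by $-1$.

The first relation implies the hard-rod property of Refs. [10, 11], and we give the short argument. List the real $y$ for which $-\zeta^y$ is an eigenvalue of $U$ in increasing order and with multiplicity, so that $y_{b+M}=y_b+2M$. Eigenvalues interlace under a unitary perturbation of rank one. The corresponding list for $U(1-2vv^\dagger)$ can therefore be labelled such that $y_b\le y_b'\le y_{b+1}$.

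The sum $\sum_{b=1}^M(y_b'-y_b)$ lies in $[0,2M]$, and it equals $M$ because the determinant changes sign. By Eq. (10), $y_b'=y_{b+r}+1$ for some integer $r$, and the value of the sum forces $r=0$. Thus $y_{b+1}-y_b\ge1$.

As $U$ is real, the list is symmetric. The eigenvalues $\pm1$ do not occur, since their multiplicities would be even. The positive members $x_j$ of the list therefore satisfy

$$
x_1\ge\tfrac12,\qquad x_{j+1}\ge x_j+1 .\tag{11}
$$

Pairing conjugate eigenvalues and using Euler's product for the sine, we obtain the normalised characteristic polynomial

$$
\chi(t):=e^{i\pi t/2}\,\frac{\det(\zeta^{-t}Q+\kappa)}{\det(Q+\kappa)}=\prod_{j=1}^{M/2}\left(1-\frac{\sin^2\eta t}{\sin^2\eta x_j}\right)=\prod_{j=1}^\infty\left(1-\frac{t^2}{x_j^2}\right).\tag{12}
$$

The staggered surface has $x_j=j-\frac12$ for $j\le M/2$, and a homogeneous one has $x_1=(M+1)/2$.

Let $\mathcal R$ be the class of all products $\prod_j(1-t^2/x_j^2)$ subject to Eq. (11), where $x_j=\infty$ is allowed. This class does not depend on $M$. The admissible sequences form a compact subset of $[\frac12,\infty]^{\mathbb N}$, and $\chi(t)$ is continuous on it because $x_j\ge j-\frac12$. Pointwise convergence in $\mathcal R$ is therefore equivalent to convergence of every $x_j$.

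### 3.2 Energy Amplitude

For $W=U$, Eq. (7) gives $a=-i\,v^\dagger Av$. By Eq. (10),

$$
\det(1+\zeta U)=\det(1+U-2Uvv^\dagger)=\det(1+U)\,v^\dagger Av .
$$

Hence,

$$
a=\chi(-1)=\chi(1).\tag{13}
$$

### 3.3 Magnetic and Dipole Amplitudes

Now let $s=-1$ and $W=K^TQ'$. If $1+W$ is invertible, then

$$
1+WB_t=\tfrac12(1+W)\big[(1+B_t)+A(1-B_t)\big].\tag{14}
$$

The matrix $1-B_t$ has rank one or two, and $e_0^\dagger Ae_0=0$. Taking determinants and using Eqs. (6) and (7) yields

$$
\begin{aligned}
2^{-M}\det(1+WB_{1/2})&=\tfrac{1-i}2\langle K|\psi_\sigma\rangle^2,\\
2^{-M}\det(1+WB_{3/2})&=\tfrac{1-i}2\langle K|\psi_\sigma\rangle\langle K|c^\dagger(e_1)c^\dagger(e_{-1})|\psi_\sigma\rangle+\tfrac{1+i}2\,|\langle K|\psi_-\rangle|^2 .
\end{aligned}
$$

By continuity these identities hold for all $K\in SO(M)$. We put $K=\kappa$, insert Eq. (10) and divide by $2^{-M}\det(1+U)=2\langle\epsilon|\psi_0\rangle^2$. The result is

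$$
m^2=\chi(\tfrac12),\qquad\text{and}\qquad 8|d|^2=-\chi(\tfrac32)\quad\text{if }m=0 .\tag{15}
$$

If $m\ne0$, then $1+U'$ is invertible and Eq. (7) gives $\phi_-/\phi_\sigma=2e_0^\dagger(1+U')^{-1}e_{-1}$. Equation (14) shows that

$$
2e_0^\dagger(1+U')^{-1}=(1-i)\,e_0^\dagger(1+U'B_{1/2})^{-1}.
$$

With Eq. (10) we arrive at

$$
|d/m|=\tfrac12\left|v^\dagger(1+\zeta^{-1/2}U)^{-1}\bar v\right| .\tag{16}
$$

## 4 Bounds on the Amplitudes

In Secs. 4.1 and 4.2 we bound $a=\chi(1)$ in terms of $m^2=\chi(\frac12)$ for any $\chi\in\mathcal R$ other than the trivial $\chi\equiv1$. We turn to $d$ in Sec. 4.3 and to sharpness in Sec. 4.4.

### 4.1 Lower Bound

Let $w_j=x_j^{-2}$. Since $w_i<1$ for $i\ge2$, telescoping gives

$$
1-a=\sum_jw_j\prod_{i>j}(1-w_i)\le\sum_jw_j\prod_{i>j}\left(1-\frac{w_i}4\right)=4(1-m^2).
$$

Equality holds if $x_2=\infty$.

### 4.2 Upper Bound

Close-packed rods $x_j^*=x+j-1$ have

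$$
\chi(t)=\frac{\Gamma(x)^2}{\Gamma(x-t)\Gamma(x+t)},\qquad \chi(\tfrac12)=\Phi(x),\qquad \chi(1)=1-\frac1x .
$$

We choose $x=\Phi^{-1}(m^2)$ and have to show $a\le1-1/x$. From $x_j\ge x_1+j-1$ we get $m^2\ge\Phi(x_1)$, and thus $x\ge x_1$.

**Case $x_1\le1$.** The first factor of $\chi(1)$ is not positive. The others are positive and at least as large as for rods packed from $x_1$. Hence $a\le1-1/x_1\le1-1/x$.

**Case $x_1>1$.** Put $\ell_j=-\ln\big(1-1/(4x_j^2)\big)$ and define $\ell_j^*$ likewise, so that $\sum_j\ell_j=\sum_j\ell_j^*$. We have $\ln a=\sum_jh(\ell_j)$ with the concave function $h(\ell)=\ln(4e^{-\ell}-3)$.

By Eq. (11), $x_j-x_j^*$ is non-decreasing. There is thus an index $J$ with $\ell_j\ge\ell_j^*$ for $j<J$ and $\ell_j\le\ell_j^*$ for $j\ge J$. Since $h'(\ell_j^*)$ increases with $j$,

$$
\sum_j\big(h(\ell_j)-h(\ell_j^*)\big)\le\sum_jh'(\ell_j^*)(\ell_j-\ell_j^*)=\sum_j\big(h'(\ell_j^*)-h'(\ell_J^*)\big)(\ell_j-\ell_j^*)\le0 .
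$$

This is again $a\le1-1/x$.

### 4.3 Dipole Bound

If $m=0$, then $x_1=\frac12$ and $x_j\ge\frac32$ for $j\ge2$. Equation (15) gives

$$
|d|^2=\prod_{j\ge2}\left(1-\frac9{4x_j^2}\right)\le1 .
$$

Let $m\ne0$. For $j\le M/2$ define $m_j>0$ by $m_j^2=1-\sin^2(\eta/2)/\sin^2\eta x_j$, so that $|m|=\prod_jm_j$. Let $f_j$ and $\bar f_j$ be unit eigenvectors of $U$ for the eigenvalues $-\zeta^{\pm x_j}$, and put $\tau_j=(v^\dagger f_j)(v^\dagger\bar f_j)$. We expand Eq. (16) in this basis and use $2\sum_j\tau_j=v^\dagger\bar v=0$. This gives

$$
\left|\frac dm\right|=\frac14\left|\sum_{j=1}^{M/2}\frac{\tau_j\sin\eta}{\sin^2\eta x_j-\sin^2(\eta/2)}\right|=\cos^2\frac\eta2\,\left|\sum_{j=1}^{M/2}\frac{\tau_j}{\sin\eta}\,\frac{1-m_j^2}{m_j^2}\right| .\tag{17}
$$

The moduli $|\tau_j|$ are fixed by the spectrum. Indeed, Eq. (10) implies

$$
1+2v^\dagger(z-U)^{-1}Uv=\frac{\det(z-\zeta U)}{\det(z-U)} .
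$$

Multiplying the residues at $z=-\zeta^{x_j}$ and $z=-\zeta^{-x_j}$, we find

$$
\frac{|\tau_j|^2}{\sin^2\eta}=\prod_{y\ne x_j}\left(1-\frac{\sin^2\eta}{\sin^2\eta(x_j-y)}\right),\tag{18}
$$

where $y$ runs over $\pm x_1,\dots,\pm x_{M/2}$.

By the hard-rod property all factors lie in $[0,1]$. The factor with $y=-x_j$ is at most $m_j^2$, because $0<\cos\eta x_j\le\cos(\eta/2)$. Therefore

$$
\left|\frac dm\right|\le\sum_j\left(\frac1{m_j}-m_j\right)\le\frac1{|m|}-|m| .\tag{19}
$$

The last step is the superadditivity of $\sinh$ on $[0,\infty)$, applied to the numbers $-\ln m_j$.

### 4.4 Sharpness

Fix $m^2\in[0,1)$ and consider $x_j=x+(j-1)g$ with $g\in[1,\infty]$. The value $\chi(\frac12)$ is continuous in $(x,g)$ and increases strictly from $0$ to $1$ with $x\ge\frac12$. The condition $\chi(\frac12)=m^2$ thus defines a continuous function $x(g)$. Along this family $\chi(1)$ passes from $a_{\max}(m)$ to $4m^2-3$, so it takes every value in between.

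In App. A we show that every element of $\mathcal R$ is a limit, for $M\to\infty$, of functions (12) of spin configurations. A global spin flip reverses the sign of $m$. Hence all allowed pairs $(m,a)$ are limits.

For two domain walls at angular distance $\theta\in(0,\pi]$, App. A gives $x_1\to1/(2\sin\frac\theta2)$ and $x_2\to\infty$. Thus $m^2\to\cos^2\frac\theta2$, and the lower bound on $a$ is attained in the limit.

The same surfaces saturate the dipole bound. For $\theta<\pi$, the terms $j\ge2$ in Eq. (17) vanish in the limit by the estimate (19), as $\prod_{j\ge2}m_j\to1$. For $j=1$, a rod at circular distance $r$ changes the product (18) by a factor $1-O(r^{-2})$. Only $y=-x_1$ survives, and $|\tau_1|/\sin\eta\to\cos\frac\theta2$. It follows that $|d|\to\sin^2\frac\theta2$. For the Janus surface, Eq. (15) gives $|d|\to1$ directly.

### 4.5 Synopsis

**Theorem 1.** *In the model (3), for every even $M\ge4$ and every $\epsilon\in\{\pm1\}^M$, we have $|m|<1$ and*

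$$
4m^2-3\le a\le a_{\max}(m),\qquad |d|\le1-m^2 .
$$

*Every pair with $|m|\le1$ and $4m^2-3\le a\le a_{\max}(m)$ is a limit of amplitudes of configurations as $M\to\infty$. Surfaces with two domains attain $a=4m^2-3$ and $|d|=1-m^2$ in this limit.*

In particular, $-3\le a\le1$ for all surfaces, and $-3\le a\le-1$ for neutral ones. The homogeneous, staggered and Janus surfaces have $\chi(t)\to1$, $\cos\pi t$ and $1-4t^2$, so that $a\to1$, $-1$ and $-3$, respectively.

## 5 Casimir Force

To optimise the force over configurations, the remainder in Eq. (9) must be controlled uniformly. We show in App. B that this remainder and its $\rho$-derivative are at most $Cq^{\Delta_*}$ in modulus for $\rho\ge\rho_1$. The constants $C$ and $\rho_1$ depend neither on $M$ nor on the surfaces, which may be open.

The open surface has even parity, so $m=d=0$. By Eq. (5) it is the vacuum of $K=-T$, and Eq. (7) gives $a_o=-\tan(\frac\pi4-\frac\eta2)\to-1$.

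If $mm'=0$, Eq. (9) yields

$$
\mathcal F=-2\pi\Delta_\varepsilon q^{\Delta_\varepsilon}\big(aa'+o(1)\big)
$$

for $M,\rho\to\infty$, uniformly in the surfaces. Together with Theorem 1 this proves the following.

**Theorem 2.** *In the model (3), let $M\to\infty$ and $\rho\to\infty$ in any manner, and let at least one surface be open or neutral. Then $\mathcal F(\epsilon,\epsilon')/\mathcal F(o,o)=aa'+o(1)$, uniformly in the configurations. The limit points of this ratio lie in the following intervals, and all endpoints are attained.*

| Surfaces | Interval | Lower endpoint | Upper endpoint |
|---|---|---|---|
| arbitrary, open | $[-1,3]$ | homogeneous, open | Janus, open |
| neutral, open | $[1,3]$ | staggered, open | Janus, open |
| neutral, neutral | $[1,9]$ | both staggered | both Janus |
| arbitrary, neutral | $[-3,9]$ | homogeneous, Janus | both Janus |

Since $\mathcal F(o,o)<0$, any two neutral surfaces attract in this limit, even if their patterns are unrelated.

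The sign of the force against an open surface is largely decided by $m$ alone. We have $\Phi(1)=2/\pi$. For each $M$ and sufficiently large $\rho$, the force is therefore attractive if $m^2<2/\pi$ and repulsive if $m^2>3/4$. By Theorem 1, neither threshold can be improved uniformly in $M$.

## 6 Profiles in Simply Connected Domains

Consider the scaling limit in a simply connected domain whose boundary spins change sign at an even number $N$ of points. Let $m(z)$ and $a(z)$ be the magnetisation and the singular part of the energy density, each divided by its value for plus boundary conditions. These ratios are conformally invariant [15], so we may take the unit disc with marked points $e^{i\theta_p}$.

Define $\theta_p(z)$ continuously by $e^{i\theta_p(z)}=(e^{i\theta_p}-z)/(1-\bar ze^{i\theta_p})$, and put $\gamma_{pr}(z)=(\theta_p(z)-\theta_r(z))/2$. The formulas of Refs. [5, 6] read

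$$
m(z)=\pm\frac{\operatorname{Pf}\big[\cos\gamma_{pr}(z)/\sin\gamma_{pr}(0)\big]}{\operatorname{Pf}\big[1/\sin\gamma_{pr}(0)\big]},\qquad a(z)=\frac{\operatorname{Pf}\big[(1-4\sin^2\gamma_{pr}(z))/\sin\gamma_{pr}(0)\big]}{\operatorname{Pf}\big[1/\sin\gamma_{pr}(0)\big]} .\tag{20}
$$

We take them as the starting point. By Möbius invariance it suffices to treat $z=0$. We use $Y$, $V$, $u$ and $\chi_\theta\in\mathcal R$ from App. A.1.

The matrix in the numerator of $a$ is $-2i(Y-u\bar u^T+\bar uu^T)$. The formula for a rank-two change of a Pfaffian and Eq. (21) give

$$
a=1-u^\dagger Y^{-1}u=\frac{\det(Y-1)}{\det Y}=\chi_\theta(1).
$$

Let $Y'_{pr}=\frac i2\cot\gamma_{pr}(0)$, with zero diagonal, and let $\mathbf 1$ be the vector of ones. Then

$$
V^{-1/2}\big(Y+\tfrac12\big)V^{1/2}=Y'+\tfrac12\mathbf 1\mathbf 1^T .
$$

The right-hand side has determinant $\det Y'$, because $Y'$ is antisymmetric of even size. Hence $m^2=\chi_\theta(\frac12)$, and Secs. 4.1 and 4.2 apply.

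For the gradient, suppose $m\ne0$. From $\partial_z\theta_p=ie^{-i\theta_p}$ and $\mathbf 1^TY'^{-1}\mathbf 1=0$ we obtain

$$
\frac{\partial_zm}m=\tfrac14\mathbf 1^TY'^{-1}V^{-1}\mathbf 1=\tfrac14u^\dagger\big(Y+\tfrac12\big)^{-1}\bar u=-\sum_{j=1}^{N/2}\frac{(u^\dagger f_j)(u^\dagger\bar f_j)}{4x_j^2-1},
$$

where now $Yf_j=x_jf_j$. By Eq. (22), the numerator has squared modulus

$$
\alpha_j^2\alpha_{-j}^2=\prod_{r\ne j}\big(1-(x_j-x_r)^{-2}\big)\le1-\frac1{4x_j^2}=:m_j^2 .
$$

As in Eq. (19), it follows that $|\partial_zm|\le1-m^2$, with equality for $N=2$. The inequality extends to the zeros of $m$ by continuity. We have shown the following.

**Theorem 3.** *For any even number of distinct marked points and any $|z|<1$, the profiles (20) satisfy*

$$
4m(z)^2-3\le a(z)\le a_{\max}(m(z)),\qquad \frac{|\nabla m(z)|}{1-m(z)^2}\le\frac2{1-|z|^2}.
$$

*For $N=2$ the first and the last inequality are equalities.*

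Thus $\operatorname{artanh}m$ is $1$-Lipschitz in the hyperbolic metric of curvature $-1$, however often the boundary spins alternate.

## 7 Conclusions

We determined the limiting range of the two leading Casimir amplitudes over all quenched surface configurations, and we bounded the third one sharply. The bounds hold at finite $M$ and for each configuration, so they restrict the distribution of the amplitudes in every ensemble of $\pm1$ surface spins. Their origin is the minimal distance between the eigenphases of $\kappa Q$, which a model with independent modes does not have.

The lattice results concern the Hamiltonian limit, and the statements on the force require a large aspect ratio. We have not identified the most attractive surface at finite $\rho$, where all higher amplitudes contribute.

## A Surfaces with Finitely Many Domain Walls

### A.1 The Limiting Matrix

Let $\theta_1,\dots,\theta_N\in[0,2\pi)$ be distinct, with $N$ even. Define

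$$
Y_{pr}=\frac i{2\sin\frac12(\theta_p-\theta_r)},\qquad Y_{pp}=0,\qquad V=\operatorname{diag}(e^{i\theta_p}),\qquad u_p=e^{i\theta_p/2}.
$$

The Hermitian matrix $Y$ is a trigonometric Calogero–Moser Lax matrix with zero momenta [10, 11]. Entry by entry,

$$
VYV^{-1}=Y+1-uu^\dagger .\tag{21}
$$

Subtracting $uu^\dagger$ from $Y$ thus lowers each eigenvalue by one. By interlacing, the eigenvalues are at least one apart. Since $Y$ is antisymmetric of even size, they form non-zero pairs $x_{\pm j}=\pm x_j$. Hence $\chi_\theta(t)=\det(Y+t)/\det Y$ belongs to $\mathcal R$.

Consider the partial fraction decomposition

$$
R(z):=\prod_p\frac{z-x_p+1}{z-x_p}=1+\sum_p\frac{\alpha_p^2}{z-x_p},\qquad \alpha_p^2=\prod_{r\ne p}\left(1+\frac1{x_p-x_r}\right),\tag{22}
$$

with indices $\pm1,\dots,\pm N/2$. By Eq. (21), $R(z)=1+u^\dagger(z-Y)^{-1}u$. Therefore $\alpha_p=|u^\dagger f_p|$ for the unit eigenvectors $f_p$ of $Y$.

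### A.2 Limit of Large Circumference

Place domain walls at the sites $n_p=\lfloor M\theta_p/2\pi\rfloor+1$. Then $\kappa=1-2P$, where $P$ projects onto these sites. For fixed real $t$ and large $M$,

$$
\det(\zeta^{-t}Q+\kappa)=\det(1+\zeta^{-t}Q)\det C_t ,
$$

where $C_t$ is the restriction of $1-2(1+\zeta^{-t}Q)^{-1}$ to the walls. By Eq. (8),

$$
M(C_t)_{pr}=i\sum_{k=1/2}^{M-1/2}G(k-t)\,\zeta^{2k(n_p-n_r)},\qquad G(k)=\tan\left(\eta k-\frac\pi4\right).
$$

We have $G(0)=-1$, $G(M)=1$, $G'=O(M^{-1})$ and $G''=O(M^{-2})$. For $p\ne r$, two summations by parts leave the boundary term $1/\sin\frac12(\theta_p-\theta_r)$ and an error $O(M^{-1})$. For $p=r$, we use $\sum_kG(k)=0$ and Taylor's formula to get $-2it+O(M^{-1})$.

Thus $MC_t\to-2i(Y+t)$. The function (12) of the homogeneous surface tends to $1$, and we conclude that $\chi(t)\to\chi_\theta(t)$.

### A.3 Inverse Problem

Let finitely many $x_j$ satisfy Eq. (11) with strict inequalities, and put $x_{-j}=-x_j$. We construct angles with this spectrum by adapting Ruijsenaars' duality [10] to zero momenta.

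Let $X=\operatorname{diag}(x_p)$ and define $\alpha_p>0$ by Eq. (22). Since $R(x_r-1)=0$, the vector with entries $\alpha_p/(x_p-x_r+1)$ is an eigenvector of $X+1-\alpha\alpha^T$ with eigenvalue $x_r$. Its squared norm is $-R'(x_r-1)=\alpha_{-r}^{-2}$. The matrix

$$
\tilde V_{pr}=\frac{\alpha_p\alpha_{-r}}{x_p-x_r+1}
$$

is therefore orthogonal, and $\tilde VX\tilde V^{-1}=X+1-\alpha\alpha^T$.

The antiunitary involution $(Jw)_p=\overline{w_{-p}}$ satisfies $J\tilde VJ=\tilde V^{-1}$ and $JXJ=-X$. It preserves every eigenspace of $\tilde V$. Hence $\tilde V$ has an orthonormal eigenbasis fixed by $J$, with eigenvalues $e^{i\theta_p}$. In this basis $X$ has zero diagonal, and

$$
\big(e^{i(\theta_p-\theta_r)}-1\big)X_{pr}=\delta_{pr}-w_p\bar w_r ,
$$

where the $w_p$ are the new coordinates of $\alpha$.

The diagonal entries give $|w_p|=1$. The other entries then show that the angles are distinct and that $X$ is conjugate to $Y$ by $\operatorname{diag}(w_pe^{-i\theta_p/2})$. So $Y$ has the prescribed spectrum.

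Any sequence obeying Eq. (11) is approximated by keeping its first $n$ members and multiplying them by $1+1/n$. With App. A.2 and a diagonal argument, every element of $\mathcal R$ is a limit of functions (12).

## B Uniform Control of the Higher Levels

For the homogeneous surfaces $\pm$, the matrix $W$ equals $Q$ or $Q'$. Its spectrum lies in the right half plane, so $\|A\|\le1$ and the Pfaffians in Eq. (7) have modulus at most one. With $|m|\le1$ this gives $|\phi_\nu(\pm)|\le2^{1/4}$ for all $\nu$.

Moreover, $\Delta_\sigma\ge\frac18$ and $\delta_k\ge\frac2\pi\min(k,M-k)$ for $0\le k<M$. Hence $\sum_{\nu\ne0}q^{\Delta_\nu}\to0$ for $q\to0$, uniformly in $M$. We fix $\rho_0$, and $q_0=e^{-2\pi\rho_0}$, such that $\frac12\le\mathcal Z\le\frac32$ at $\rho_0$ for all $M$ and all pairs of homogeneous surfaces.

A positive function is called log-supermodular if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Ferromagnetic Ising weights have this property, and it is preserved by summing over some of the variables [16]. By Trotter's formula, $Z(\epsilon,\epsilon')$ is log-supermodular. Consequently, the ratio

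$$
I(\epsilon,\epsilon')=\frac{\mathcal Z(\epsilon,\epsilon')\,\mathcal Z(-,-)}{\mathcal Z(\epsilon,-)\,\mathcal Z(-,\epsilon')},
$$

in which the normalising factors cancel, is non-decreasing in both arguments. At $\rho_0$ we thus have $1\le I\le I(+,+)\le9$.

By orthogonality, $\sum_{\epsilon'}\langle\epsilon'|\psi_0\rangle^2\mathcal Z(\epsilon,\epsilon')=1$. Clearing the denominator in $I\ge1$ and averaging over $\epsilon'$ with these weights gives $\mathcal Z(\epsilon,-)\le\mathcal Z(-,-)$. The upper bound on $I$ now yields $\mathcal Z(\epsilon,\epsilon)\le\frac{27}2$, and the Cauchy–Schwarz inequality gives

$$
\sum_\nu|\phi_\nu(\epsilon)\phi_\nu(\epsilon')|\,q_0^{\Delta_\nu}\le\frac{27}2 .
$$

This extends to open surfaces, since $\phi_\nu(o)$ is a convex combination of the $\phi_\nu(\epsilon)$ with weights independent of $\nu$.

For $\rho\ge\rho_1=\rho_0+1$, both $(q/q_0)^\Delta$ and $\Delta(q/q_0)^\Delta$ decrease in $\Delta\ge1$. The terms of Eq. (4) with $\Delta_\nu\ge\Delta_*$, and their $\rho$-derivatives, therefore sum to at most $54\pi q_0^{-2}q^{\Delta_*}$ in modulus. This is the bound used in Sec. 5.
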